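# A short proof that the Lokman–Köksalan algorithms find all nondominated points

Claude

*Autonomous unpublished manuscript*

**Abstract** Lokman and Köksalan generate the nondominated points of a multi-objective integer program from a list of models that place lower bounds on all criteria but one. We give a short, self-contained proof that their list misses no point. We lower the criterion values of a missing point until known points block every further decrease, and the blocking points then name a model on the list. The proof covers any number of objectives and allows ties. It applies whenever the objectives are integer valued and bounded. We also recover the worst-case count of models. For three objectives, with ties resolved by one fixed order, we show that the version that reuses earlier results solves at most $3N$ models to find $N\ge1$ nondominated points.

**Keywords** Multiple criteria · Integer programming · Nondominated point · Local bound

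## 1 Introduction

Many exact methods for multi-objective integer programs find one nondominated point at a time. They remove the region dominated by the known points and search the rest with single-objective models. The main task in justifying such a method is to show that these models leave nothing out.

Sylva and Crema (2004) described the remaining region with binary variables. Lokman and Köksalan (2013) gave two algorithms that generate the points in nonincreasing order of one criterion. Their Algorithm 1 uses fewer binary variables. Their Algorithm 2 replaces these variables by an explicit list of submodels with lower bounds. Their main result, Proposition 3, states that the best solution of these submodels is the next nondominated point. They prove it by first justifying the binary model and then analyzing and reassigning its binary variables one criterion after another.

A related line of work describes the remaining region by its corners, called local bounds. These are the apexes of the maximal empty orthants of Kaplan et al. (2008), and they appear in Przybylski et al. (2010) and Dächert and Klamroth (2015). Klamroth et al. (2015) characterized them by an extremal property, constructed them by a split-and-filter procedure, and studied the known points that define their components (Propositions 2.6 and 3.1 and Sect. 4). They also remarked that Algorithm 2 works with such bounds, possibly with redundancies. Joswig and Loho (2020, Lemma 14) derived the description by defining points from tropical convexity. Kirlik and Sayın (2014) and Tamby and Vanderpooten (2021) developed other algorithms that search with one criterion projected out.

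In this paper, we prove the main result of Lokman and Köksalan by a single minimal choice of bounds. Extremal bounds and their defining points are ideas from the work just cited. Our contribution is to observe that the condition for a submodel to be on the list is a subset of the defining-point inequalities, and that for integer data these inequalities follow from lowering a bound by one. Unlike the original proof, ours needs no binary model and no construction that passes from one criterion to the next. Unlike a derivation from the theory of local bounds, it needs no update procedure, dummy points, separate treatment of ties or tropical duality. We use no earlier result.

Section 2 contains the proof, Sect. 3 counts the models solved, and Sect. 4 concludes.

## 2 Exactness of the algorithms

We first fix the setting and recall the models. The proof for Algorithm 2 does not depend on the one for Algorithm 1.

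### 2.1 Definitions and basic facts

For $p\ge2$, consider the problem

$$
(P)\qquad \text{“Max”}\ \{z_1(\mathbf x),\dots,z_p(\mathbf x)\}\quad\text{subject to}\quad \mathbf x\in\mathbf X .
$$

The vectors $\mathbf z(\mathbf x)$, $\mathbf x\in\mathbf X$, are the *feasible points*. A point $\mathbf z$ *dominates* $\mathbf y$ if $\mathbf z\ge\mathbf y$ and $\mathbf z\ne\mathbf y$. A feasible point is *nondominated* if no feasible point dominates it. We make the following assumption throughout.

**Assumption A** *The number $N$ of nondominated points is finite, these points are integer, and every other feasible point is dominated by one of them.*

This holds whenever the objectives are integer valued and bounded on $\mathbf X$. It therefore covers the setting of Lokman and Köksalan, where the criteria have a lower bound $-M$ and a positive weighted sum of them has a maximum.

Fix a positive integer $M$ that exceeds the absolute values of all components of all nondominated points. Fix $0<\varepsilon\le 1/(2pM)$, and let

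$$
f(\mathbf z)=z_p+\varepsilon\sum_{j<p}z_j .
$$

Let $S_n=\{\mathbf z^1,\dots,\mathbf z^n\}$ be a set of $n$ nondominated points, with $\mathbf z^t=(z_{t1},\dots,z_{tp})$. The other nondominated points are *remaining*. We call $S_n$ *leading* if $y_p\le z_{tp}$ for every remaining $\mathbf y$ and every $t$. A *next point* is a remaining point with the largest $p$th value. The empty set is leading, and adding a next point to a leading set keeps it leading.

A *bound vector* is an integer vector $\mathbf b=(b_1,\dots,b_{p-1})$ with all $b_j\ge -M$. A point $\mathbf z$ *meets* $\mathbf b$ if $z_j\ge b_j$ for all $j<p$. We call $\mathbf b$ *free* if no point of $S_n$ meets it.

We use three facts.

**(F1)** *For nondominated $\mathbf w$ and $\mathbf y$, $f(\mathbf w)\ge f(\mathbf y)$ implies $w_p\ge y_p$.* Indeed, $w_p$ and $y_p$ are integers and the two $\varepsilon$-terms differ by less than 1.

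**(F2)** *Suppose a feasible model maximizes $f(\mathbf z(\mathbf x))$ over $\mathbf X$ under constraints that stay satisfied when criterion values increase. Then it has an optimal point, and all its optimal points are nondominated.* Indeed, moving from a dominated point to a nondominated point above it preserves the constraints and increases $f$, and $N$ is finite.

**(F3)** *If $S_n$ is leading and $\mathbf y$ is remaining, then $(y_1,\dots,y_{p-1})$ is free.* Indeed, a point $\mathbf z^t$ meeting this vector would dominate $\mathbf y$, since $z_{tp}\ge y_p$ and $\mathbf z^t\ne\mathbf y$.

### 2.2 Background

The following models are those of Lokman and Köksalan (2013), with the selected criterion numbered $p$. Algorithm 1 solves

$$
\begin{aligned}
(P_p^n)\qquad &\text{Max } f(\mathbf z(\mathbf x))\quad\text{subject to}\quad \mathbf x\in\mathbf X,\\
&z_j(\mathbf x)\ge (z_{tj}+1)u_{tj}-M(1-u_{tj}),\quad u_{tj}\in\{0,1\}\qquad (t\le n,\ j<p),\\
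&\textstyle\sum_{j<p}u_{tj}=1\qquad (t\le n).
\end{aligned}
$$

Algorithm 2 solves models of the form

$$
(P^{\mathbf b})\qquad \text{Max } f(\mathbf z(\mathbf x))\quad\text{subject to}\quad \mathbf x\in\mathbf X,\quad z_j(\mathbf x)\ge b_j\quad (j<p).
$$

Its list is indexed by the set $\mathbf K$ of tuples $\mathbf k\in\{0,1,\dots,n\}^{p-2}$ satisfying

$$
z_{k_i i}+1\le z_{k_j i}\qquad\text{whenever } i<j \text{ and } k_i,k_j\ne0 . \tag{1}
$$

For $p=2$, $\mathbf K$ contains only the empty tuple. The first $p-2$ bounds for $\mathbf k$ are

$$
b_j^{\mathbf k,n}=\begin{cases}-M&\text{if }k_j=0,\\ z_{k_j j}+1&\text{otherwise.}\end{cases} \tag{2}
$$

The last bound $b_{p-1}^{\mathbf k,n}$ is one more than the largest $(p-1)$th value among the points of $S_n$ that satisfy these $p-2$ bounds. It is $-M$ if there is no such point. In other words,

$$
b_{p-1}^{\mathbf k,n}\ \text{ is the least integer, at least } -M, \text{ that makes }\mathbf b^{\mathbf k,n}\text{ free.} \tag{3}
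$$

We call the models $(P^{\mathbf b^{\mathbf k,n}})$, $\mathbf k\in\mathbf K$, the *submodels* of iteration $n$.

### 2.3 Exactness of Algorithm 1

**Proposition 1** *Let Assumption A hold and let $S_n$ be leading. Then $(P_p^n)$ is infeasible exactly when no point remains. Otherwise, its optimal points are the remaining points that maximize $f$, and each of them is a next point.*

*Proof* A feasible point is admitted by $(P_p^n)$ only if it exceeds each $\mathbf z^t$ in some criterion $j<p$, so no point of $S_n$ is admitted. By (F3), a remaining point has such a criterion $j$ for each $t$, and setting the corresponding $u_{tj}$ to 1 admits it. Now apply (F2) and (F1). □

### 2.4 Exactness of Algorithm 2

Let $\mathbf e_j$ be the $j$th unit vector. A free vector $\mathbf b$ is *minimal* if $\mathbf b-\mathbf e_j$ is not free for any $j$ with $b_j>-M$. We first show that all such vectors are on the list.

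**Proposition 2** *Every minimal free vector $\mathbf b$ equals $\mathbf b^{\mathbf k,n}$ for some $\mathbf k\in\mathbf K$.*

*Proof* Let $j\le p-2$. If $b_j=-M$, set $k_j=0$. Otherwise, choose any $\mathbf z^{k_j}\in S_n$ that meets $\mathbf b-\mathbf e_j$. This point does not meet $\mathbf b$, so

$$
z_{k_j j}+1=b_j\qquad\text{and}\qquad z_{k_j i}\ge b_i\quad (i<p,\ i\ne j). \tag{4}
$$

For $i<j$ with $k_i,k_j\ne0$, we obtain $z_{k_i i}+1=b_i\le z_{k_j i}$, which is (1). By (2) and (4), $\mathbf b$ and $\mathbf b^{\mathbf k,n}$ agree in their first $p-2$ components. By (3) and the minimality of $\mathbf b$, they agree in the last one. □

We can now prove the main result, which is Proposition 3 of Lokman and Köksalan (2013).

**Proposition 3** *Let Assumption A hold and let $S_n$ be leading. If all submodels are infeasible, then $S_n$ contains every nondominated point. Otherwise, take any optimal point from each feasible submodel. Any of these points with the largest $p$th value is a next point.*

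*Proof* The bounds of each submodel are free by (3), so by (F2) each feasible submodel returns a remaining point.

Conversely, let $\mathbf y$ be any remaining point. By (F3), $(y_1,\dots,y_{p-1})$ is free. Among the finitely many free vectors that $\mathbf y$ meets, take one with the least sum of components. It is minimal, so by Proposition 2 it is the bound vector of a submodel. This submodel admits $\mathbf y$. It is therefore feasible and returns a point $\mathbf w$ with $f(\mathbf w)\ge f(\mathbf y)$. By (F1), $w_p\ge y_p$. Since $\mathbf y$ was arbitrary, both assertions follow. □

Both algorithms have the following form.

**Step 0.** Start with $n=0$ and $S_0=\emptyset$.

**Step 1.** Solve $(P_p^n)$ in Algorithm 1, or all submodels in Algorithm 2. If none of the models is feasible, stop and return $S_n$.

**Step 2.** Let $\mathbf z^{n+1}$ be a returned point with the largest $p$th value. Increase $n$ by one and go to Step 1.

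**Corollary 1** *Under Assumption A, each algorithm generates every nondominated point exactly once, in nonincreasing order of the $p$th criterion, and stops at $n=N$.*

*Proof* The set $S_0$ is leading. By Propositions 1 and 3, each iteration adds a next point if one remains and stops otherwise. □

The proof of Proposition 3 also shows that a returned point with the largest $f$ maximizes $f$ over all remaining points. By Proposition 1, it is optimal for $(P_p^n)$. Thus the submodels solve the binary model itself when ties in the $p$th value are resolved by $f$. Other ways of resolving these ties affect only the order of points with equal $p$th values.

We illustrate the argument on the knapsack example of Lokman and Köksalan, where $S_4$ consists of

$$
(256,294,336),\quad(230,319,335),\quad(253,296,333),\quad(273,337,331).
$$

The remaining point $(275,271,328)$ gives the free vector $(275,271)$. Its first component can fall to 274, where $\mathbf z^4$ blocks it, and its second can fall to $-M$. We arrive at submodel $k=4$. Likewise, the remaining point $(240,347,299)$ leads to $(-M,338)$, which is submodel $k=0$. These are the only minimal vectors among the five on the list, so the other three submodels are not needed in this iteration.

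## 3 Computational effort

The proof of exactness is now complete. We next recover the worst-case counts of Lokman and Köksalan, which are $O(N^{p-1})$ for fixed $p$, $(N+1)(N+2)/2$ for $p=3$, and $\sum_{n=0}^N(n+1)(n+2)/2$ for $p=4$. One formula gives all three.

**Proposition 4** *Under Assumption A, Algorithm 2 solves at most $\binom{N+p-1}{p-1}$ models.*

*Proof* By (1), the nonzero entries of $\mathbf k\in\mathbf K$ are distinct. Their positions and the set of their values determine $\mathbf k$: reading from the left, a nonzero position $i$ must hold the index of the unique unused point of that set with the smallest $i$th value. Hence

$$
|\mathbf K|\le\sum_r\binom{p-2}{r}\binom nr=\binom{n+p-2}{p-2}.
$$

Summing over $n=0,\dots,N$ gives the result. □

Lokman and Köksalan also keep an archive. They skip $(P^{\mathbf b})$ if an earlier model with bounds $\mathbf b'\le\mathbf b$ was infeasible or returned a point that meets $\mathbf b$. The earlier answer remains valid because the feasible set has only shrunk, so Corollary 1 still applies. It does not matter whether the earlier model was solved or itself skipped, since the solved model that settled $\mathbf b'$ then settles $\mathbf b$ as well.

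For $p=3$, they observed about two solved models per nondominated point but proved only the quadratic bound. Dächert and Klamroth (2015) noted this gap and obtained the bound $2N-1$ for a different algorithm. We show that Algorithm 2 itself has a linear bound if ties are resolved *consistently*. By this we mean that the nondominated points have one fixed order, nonincreasing in $f$, and that both the solver and Step 2 take the earliest eligible point. The earliest remaining point meets the bounds of some submodel, as in the proof of Proposition 3. The points are therefore generated in this order.

**Proposition 5** *Let Assumption A hold, with $p=3$ and $N\ge1$. Suppose Algorithm 2 uses the archive, treats the submodels of each iteration in nondecreasing order of $b_1$, and resolves ties consistently. Then it solves at most $3N$ models.*

*Proof* Write the bounds in iteration $n$ as $(a,h_n(a))$, and call $a$ a *column*. Iteration 0 solves one model. Iteration $n\ge1$ has at most one new column, $z_{n1}+1$. By (3), the second bound of an old column $a$ changes exactly when $a\le z_{n1}$ and $h_{n-1}(a)\le z_{n2}$, and it then becomes $h=z_{n2}+1$. We call such a column *raised*. Unchanged columns are skipped. The new column and the smallest raised column account for at most $2N$ solved models over all iterations.

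Consider any other solved model, with bounds $(a,h)$ in iteration $n\ge1$, and let $a'$ be the preceding raised column. Let $r\le N$ be the largest index such that no point of $S_r$ meets $(a,h)$. Some point of $S_r$ meets $(a',h)$. Otherwise the model for $(a',h)$ would be infeasible (if $r=N$) or would return $\mathbf z^{r+1}$, and $(a,h)$ would be skipped. Among the points of $S_r$ that meet $(a',h)$, choose $\mathbf z^m$ with the largest first value. Since no point of $S_n$ meets $(a',h)$, we have

$$
n<m\le r\qquad\text{and}\qquad a'\le z_{m1}<a\le z_{n1}.
$$

We claim that $m$ determines the model. Consider the points $\mathbf z^t$ with $t<m$ and $z_{t1}>z_{m1}$, which include $\mathbf z^n$. All of them have $z_{t2}\le z_{n2}$, by the choice of $m$. Those with $t<n$ have $z_{t2}<h_{n-1}(a')\le z_{n2}$. Thus $\mathbf z^n$ is the earliest of these points with the largest second value, and $m$ determines $n$. The column $a$ is then the smallest raised column of iteration $n$ that exceeds $z_{m1}$.

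Since $2\le m\le N$, there are at most $N-1$ such models. The total is at most $1+2N+(N-1)=3N$. □

## 4 Conclusions

We proved the exactness of the Lokman–Köksalan algorithms for any number of bounded, integer-valued objectives. Algorithm 2 is exact because every vector on its list is free and every minimal free vector is on its list. The same proof applies to any list with these two properties. For example, (4) shows that one may impose the inequalities in (1) for all $i\ne j$ and discard the tuples that fail them.

For three objectives and consistently resolved ties, the archive reduces the number of solved models to at most $3N$. We have not determined whether a linear bound survives arbitrary resolution of ties, or how much the archive saves in the worst case for $p\ge4$.
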